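# Complete Cross-Validation of Unweighted Nearest Neighbor Classifiers for Every K at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Complete cross-validation averages a classifier's accuracy over every training set of size $\alpha$ drawn from $N$ labeled items. For two-class, unweighted $K$-nearest-neighbor with a fixed similarity measure, Mullin and Sukthankar compute one such average in $O(N^2(K+\log N))$ operations. We compute the entire table, for every $K$ and every $\alpha$, in $O(N^2\log N)$ operations. Like them, we count exact arithmetic at unit cost.

This is optimal. If $K<\alpha$ and $p=N-\alpha\ge 8$, an algebraic computation tree that is given the pairwise distances needs depth $\Omega(N^2+Np\log p)$ for a single entry.

We also treat plurality voting among any fixed number of classes, with a tie rule that depends only on the set of leading classes. Here one entry takes $O(N^2+Np\log p)$ operations regardless of $K$, all $K$ for one $\alpha$ take $O(N^2\log^2N)$, and the entire table takes $O(N^{2.69})$. The constants are exponential in the number of classes.

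## 1. Introduction

A nearest neighbor classifier is usually assessed by splitting a labeled pool $S$ of $N$ items into a training set of size $\alpha$ and a test set of size $p=N-\alpha$. The outcome depends on the split. *Complete cross-validation* (CCV), also called leave-$p$-out, removes this dependence by averaging over all splits (Kohavi, 1995). One such average is seldom enough. Choosing the number of neighbors $K$ requires a value for each $K$, and a learning curve requires a value for each $\alpha$.

Mullin and Sukthankar (2000) showed that the splits need not be enumerated. They compute one value in $O(N^2\log N)$ operations for 1-nearest-neighbor (1-NN), and in $O(N^2(K+\log N))$ for two-class $K$-NN. Celisse and Mary-Huard (2011; 2018) write the two-class value as a sum of $Np$ terms, each containing a hypergeometric distribution function. Steele (2009) gives related formulas for the bootstrap. Similar counts occur in the computation of power indices, where they are obtained by dynamic programming, both for $K$-NN (Zhang et al., 2026) and for plurality votes (Sarpe et al., 2026).

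These cross-validation formulas handle one pair $(K,\alpha)$ at a time. Even if distribution functions were free, the table of all pairs would involve $\Theta(N^4)$ terms. With $C$ classes, their direct extension also sums over about $K^{C-1}$ possible vote counts in each term.

This paper shows that the whole two-class table can be computed within the $O(N^2\log N)$ bound that Mullin and Sukthankar obtain for a single 1-NN value. For any fixed number of classes, it removes $K$ from the cost of an entry and computes all $K$ together in $O(N^2\log^2N)$ operations. The main tool there is a recurrence for plurality counts whose size depends on $C$ alone and whose coefficients are polynomials in $K$. A lower bound for algebraic computation trees shows that the two-class table and the single entries are computed optimally, the latter when $K<\alpha$ and $p\ge8$. Throughout, votes are unweighted, similarities do not depend on the split, and a tied vote is resolved using only the set of leading classes.

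Section 2 develops the technique for four classifier variants and analyzes the cost of each. Section 3 proves the lower bound. Section 4 compares the bounds with earlier ones, and Section 5 lists open problems.

## 2. Expectation of Empirical Accuracy

We use the following notation, with $1\le K\le\alpha\le n$:

| Symbol | Meaning |
|---|---|
| $N$, $n$ | Size of $S$, and $n=N-1$ |
| $c(x)$, $C$ | Label of $x$, and number of classes |
| $N_c$ | Number of items in class $c$ |
| $\alpha$, $p$ | Sizes of the training set and the test set |
| $x_1,\dots,x_n$ | The items other than $x$, from most to least similar to $x$ |
| $[E]$ | 1 if $E$ holds, and 0 otherwise |

Equal similarities are ordered by index. When a set $U$ votes on $x$, the classifier receives the score $\sigma(c(x),J)$, where $J$ is the set of classes with the most items in $U$ and $\sigma$ is a given table. This covers accuracy and arbitrary loss matrices, with tied votes resolved by a fixed priority or at random.

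Let $A(K,\alpha)$ be the total score of $K$-NN over all training sets $T$ of size $\alpha$ and all $x\notin T$. The CCV estimate is $A(K,\alpha)/\big(p\binom N\alpha\big)$.

As in Mullin and Sukthankar (2000), a similarity evaluation, a comparison and an exact arithmetic operation each cost one unit. Roots of unity are available as constants. A convolution of length $N$ then costs $O(N\log N)$. Evaluating or interpolating a polynomial of degree less than $N$ at $N$ points costs $O(N\log^2N)$ (von zur Gathen & Gerhard, 2013, Chapters 8 and 10).

By a *binomial transform* we mean either of the maps

$$
w\mapsto\Big(\sum_j\binom jl\lambda^{j-l}w_j\Big)_l,\qquad
w\mapsto\Big(\sum_j\binom lj\lambda^{l-j}w_j\Big)_l,\qquad \lambda=\pm1 .
$$

Each becomes a single convolution after scaling by factorials (Aho et al., 1975), so it costs $O(N\log N)$. Changing the sign of $\lambda$ gives the inverse map.

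We start from Mullin and Sukthankar's idea of fixing the test item and the position of its last voter. Let $F_{x,i}(K)$ be the total score on $x$ of all $K$-element subsets of $\{x_1,\dots,x_i\}$, and put

$$u_i(K)=\sum_{x\in S}F_{x,i}(K).$$

For $K=1$, summing over test items position by position is the idea behind the compactness profile of Vorontsov (2004).

The voter sets whose last member is $x_i$ have total score $F_{x,i}(K)-F_{x,i-1}(K)$. Each of them extends to a training set in $\binom{n-i}{\alpha-K}$ ways. Therefore

$$
A(K,\alpha)=\sum_{i=1}^{n}\big(u_i(K)-u_{i-1}(K)\big)\binom{n-i}{\alpha-K}.\tag{1}
$$

In particular $A(K,K)=u_n(K)$. For $K<\alpha$, summation by parts gives

$$
A(K,\alpha)=\sum_{i=0}^{n-1}u_i(K)\binom{n-1-i}{\alpha-K-1},\tag{2}
$$

where only the terms with $K\le i\le K+p-1$ can be nonzero.

For fixed $K$, Equation 1 is one binomial transform in the index $n-i$. Hence, once all the numbers $u_i(K)$ are known, the whole table follows in $O(N^2\log N)$ operations. The difficulty is that there are $\Theta(N^3)$ numbers $F_{x,i}(K)$, and we must add them up without computing them individually.

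### 2.1 Classifier 1: Two-Class K-NN

Let the labels be $\pm1$. If the votes sum to $v$, the score on an item of class $y$ can be written as

$$\beta_y+\gamma_y\operatorname{sgn}v+\tau_y[v=0],$$

where $\operatorname{sgn}0=0$ and the three coefficients are determined by $\sigma$.

Fix a position $i$ and a class $y$. Let $W(a)$ be the number of items of class $y$ that have exactly $a$ positive labels among their first $i$ neighbors. For a function $f$ of $i$ signs, define

$$\langle f\rangle=\sum_{a=0}^iW(a)\,E_a f(\varepsilon_1,\dots,\varepsilon_i),$$

where $E_a$ averages over all arrangements of $a$ positive and $i-a$ negative signs. This functional is unchanged by permuting the signs. Write $v_K=\varepsilon_1+\dots+\varepsilon_K$. For $K\le i$, class $y$ contributes

$$
\binom iK\Big(\beta_y\langle1\rangle+\gamma_y\langle\operatorname{sgn}v_K\rangle+\tau_y\langle[v_K=0]\rangle\Big)\tag{3}
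$$

to $u_i(K)$. For $K>i$ it contributes nothing.

We pass from $W$ to Equation 3, for all $K$ together, by a short chain of binomial transforms. The chain factors the classical expansion of majority in products of signs (O'Donnell, 2014, Chapter 5), in the manner of the fast basis changes of Bostan et al. (2008). First,

$$
\mu_j:=\langle[\varepsilon_1=\dots=\varepsilon_j=1]\rangle=\binom ij^{-1}\sum_a\binom ajW(a).\tag{4}
$$

Next, substituting $\varepsilon=2[\varepsilon=1]-1$ in each factor gives

$$
\eta_l:=\langle\varepsilon_1\cdots\varepsilon_l\rangle=\sum_j\binom lj(-1)^{l-j}2^j\mu_j.\tag{5}
$$

Now let $\delta\in\{0,1\}$ and $2m+\delta\le i$, and define

$$Z_{2m+\delta}=\big\langle[v_{2m}=0]\,\varepsilon_{2m+1}^{\delta}\big\rangle,$$

where the last factor is omitted if $\delta=0$. The event $v_{2m}=0$ consists of $\binom{2m}m$ sign patterns, which contribute equally by symmetry. The product $\prod_{j=1}^m(1-\varepsilon_{2j-1}\varepsilon_{2j})/2$ is the indicator of exactly $2^m$ of these patterns. Expanding this product gives

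$$
Z_{2m+\delta}=\binom{2m}m4^{-m}\sum_j\binom mj(-1)^j\eta_{2j+\delta}.\tag{6}
$$

The tie term $\langle[v_K=0]\rangle$ equals $Z_K$ for even $K$ and zero for odd $K$. For the sign term, we use

$$\operatorname{sgn}v_l-\operatorname{sgn}v_{l-1}=\varepsilon_l\big([v_{l-1}=0]+[v_l=0]\big).$$

By symmetry, $\langle\varepsilon_l[v_l=0]\rangle=\langle v_l[v_l=0]\rangle/l=0$. Summing over $l$, we obtain

$$
\langle\operatorname{sgn}v_K\rangle=\sum_{l\le K,\ l\text{ odd}}Z_l.\tag{7}
$$

#### 2.1.1 Complexity Analysis

**Theorem 1.** *For two classes, the values $A(K,\alpha)$ for all $1\le K\le\alpha\le N-1$ can be computed in a total of $O(N^2\log N)$ operations.*

*Proof.* The computation has four parts.

1. Sort the neighbors of every item: $O(N^2\log N)$.
2. Scan each list once to build the histograms $W$ for all $i$ and $y$: $O(N^2)$.
3. For each $i$ and $y$, apply the four binomial transforms in Equations 4–6. Then form the running sums in Equation 7 and evaluate Equation 3. This costs $O(N\log N)$ for each of $2n$ pairs.
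4. For each $K$, apply Equation 1. This costs $O(N\log N)$ for each of $n$ values. ∎

The speedup does not rely on packing work into very long numbers. Take the score to be accuracy, with ties resolved by a fixed priority or a fair coin. Then $2A(K,\alpha)$ is an integer between $0$ and $N2^N$. Apart from convolutions, the algorithm divides only by products of integers that are at most $N$.

It can therefore be run modulo $O(N/\log N)$ primes that exceed $N$ and have $O(\log N)$ bits. With fast integer multiplication and Chinese remaindering, the exact table takes $N^3(\log N)^{O(1)}$ bit operations. Written in binary, the table can itself occupy $\Theta(N^3)$ bits, as it does when all labels agree.

### 2.2 Classifier 2: R-Rank-Scoring

Under rank-scoring, a test item counts as correct if any of its $R$ nearest training items has its label. The number of classes is arbitrary. The derivation of Equation 1 did not use the form of the score, so it applies with $R$ in place of $K$.

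Fix $i$, and let $W(b)$ count the items that have exactly $b$ wrong labels among their first $i$ neighbors. A voter set fails exactly when all its labels are wrong, so

$$
u_i(R)=N\binom iR-\sum_b\binom bRW(b).\tag{8}
$$

#### 2.2.1 Complexity Analysis

**Theorem 2.** *For any number of classes, rank-scored CCV for all $1\le R\le\alpha\le N-1$ can be computed in a total of $O(N^2\log N)$ operations.*

*Proof.* In the proof of Theorem 1, use the histograms just defined and replace Step 3 by the single binomial transform in Equation 8. ∎

### 2.3 Classifier 3: Stratified Two-Class K-NN

Now the training set must contain exactly $\alpha_c$ items of class $c$, for $c\in\{+,-\}$. Fix the class $y$ of the test item and the class $e$ of its last voter, and put

$$\nu_c=N_c-[c=y]-[c=e],\qquad \alpha'_c=\alpha_c-[c=e].$$

This case contributes nothing unless $0\le\alpha'_c\le\nu_c$ for both classes.

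Let $W(a_+,a_-)$ count the pairs $(x,i)$ such that $c(x)=y$, $c(x_i)=e$, and exactly $a_c$ items of class $c$ precede $x_i$. Consider the triples $(x,i,T)$ with these labels such that $x\notin T$, $x_i\in T$, and exactly $j_c$ *training* items of class $c$ precede $x_i$. Their number is

$$
H(j_+,j_-)=\sum_{a_+,a_-}W(a_+,a_-)\prod_{c\in\{+,-\}}\binom{a_c}{j_c}\binom{\nu_c-a_c}{\alpha'_c-j_c}.\tag{9}
$$

In each such triple, $x_i$ is the last voter for $K=j_++j_-+1$, and the vote counts are $j_c+[c=e]$. Thus the four arrays $H$ give the total scores for all $K$ in $O(N^2)$ further operations.

#### 2.3.1 Complexity Analysis

**Theorem 3.** *For two classes and fixed $\alpha_+,\alpha_-$, stratified CCV for all $1\le K\le\alpha_++\alpha_-$ can be computed in a total of $O(N^2\log N)$ operations.*

*Proof.* After sorting, the arrays $W$ take $O(N^2)$ operations to build. Equation 9 applies a map of the form

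$$h(j)=\sum_{a=0}^{\nu}w(a)\binom aj\binom{\nu-a}{\alpha'-j}$$

to every row and then to every column. For $0\le l\le\alpha'$, Vandermonde's identity gives

$$\sum_j\binom jlh(j)=\binom{\nu-l}{\alpha'-l}\sum_a\binom alw(a).$$

So $h$ is obtained from $w$ by a binomial transform, a scaling and an inverse binomial transform. There are $O(N)$ rows and columns. ∎

### 2.4 Classifier 4: K-NN with C Classes

We return to unstratified splits. With more than two classes, the winner is no longer the sign of a sum. We therefore take a different route, and construct a short vector that determines $F_{x,i}(K)$ and can be updated when $x_i$ is deleted.

Evaluating sums by such matrix recurrences is the principle of holonomic methods (Zeilberger, 1990; Tachibana et al., 2018). A general recurrence of this kind can have denominators that vanish at the points of interest. Ours is valid for every pool and has no denominators involving $K$.

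Consider a pool with $a_c$ items of class $c$, and write $|a|=\sum_ca_c$. Let $J$ be a nonempty set of classes, let $s\ge0$, and let $K$ be any integer. We define three counts, all of which are zero for $K<0$:

- $g_J(s,K)$ counts the $K$-element subsets with exactly $s$ items of each class in $J$ and at most $s$ of every other class.
- $h_J(s,K)$ is the same count with "at most $s$" replaced by "fewer than $s$."
- $g_{J,c}(s,K)$ is the count $g_J(s,K)$ with each subset weighted by its number $k_c$ of items of class $c$.

By inclusion–exclusion,

$$
h_J=\sum_{J'\supseteq J}(-1)^{|J'\setminus J|}g_{J'}.\tag{10}
$$

Below, $J+c$ means $J\cup\{c\}$, and

$$r=|J|,\qquad b=\sum_{c\notin J}a_c,\qquad t=K-rs.$$

Every subset counted by $g_J(s,K)$ has exactly $t$ items outside the classes in $J$. All sums over $s\ge0$ have finitely many nonzero terms.

**Lemma 1.** *The count $g_{J,c}(s,K)$ is a linear combination of the counts $g_{J'}(s,K)$ with $J'\supseteq J$. The coefficient of $g_{J'}$ is a polynomial in $(s,K)$, depending on $a$, of total degree at most $1+|J'\setminus J|$.*

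*Proof.* If $c\in J$, then $g_{J,c}=sg_J$. If $a_c=0$, then $g_{J,c}=0$. In the remaining case $c\notin J$ and $b>0$.

Take a second class $e\notin J$. In a subset counted by $g_J$ that has $k_c<s$, replace an item of class $e$ by an unused item of class $c$. The result is a subset counted by $g_J$ that has $k_e<s$, and the move is reversible. Counting these moves from both ends gives

$$\sum_{U:\,k_c<s}(a_c-k_c)k_e=\sum_{U:\,k_e<s}(a_e-k_e)k_c .$$

Write each side as a sum over all subsets counted by $g_J$, minus the excluded terms. The products $k_ck_e$ cancel, leaving

$$a_eg_{J,c}-a_cg_{J,e}=(a_e-s)g_{J+e,c}-(a_c-s)g_{J+c,e}.$$

This also holds trivially for $e=c$. Summing over $e\notin J$ gives

$$
b\,g_{J,c}=a_ct\,g_J+\sum_{e\notin J}\big((a_e-s)g_{J+e,c}-(a_c-s)g_{J+c,e}\big).\tag{11}
$$

Divide by $b$ and use downward induction on $|J|$. ∎

Repeated use of Lemma 1 would produce ever higher powers of $s$. The next lemma stops this growth.

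**Lemma 2.** *The sum $\sum_ss^{2r-1}g_J(s,K)$ is a linear combination of the following sums:*

- *$\sum_ss^dg_J(s,K)$, with $0\le d\le2r-2$;*
- *$\sum_ss^dg_{J'}(s,K-l)$, with $J'\supsetneq J$, $0\le d\le2r$ and $0\le l\le r$.*

*The coefficients are polynomials in $K$, depending on $a$, of degree at most $2r$.*

*Proof.* If $|a|<r$, some class in $J$ is empty. Then $g_J(s,K)=0$ for $s>0$, so the sum is zero. Assume from now on that $|a|\ge r$.

Count the subsets in $g_J(s,K)$ with one marked item outside the classes in $J$. Removing that item leaves a subset counted by $g_J(s,K-1)$. Conversely, such a subset can receive any of the $b-t+1$ unused items outside $J$, except those whose class already has $s$ members. (Levin, 2023, uses a similar one-draw argument for hypergeometric probabilities.) Hence

$$
t\,g_J(s,K)=(b-t+1)g_J(s,K-1)-\sum_{e\notin J}(a_e-s)g_{J+e}(s,K-1).\tag{12}
$$

Applying this $r$ times gives

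$$
\prod_{j=0}^{r-1}(t-j)\;g_J(s,K)=\prod_{j=1}^r(b-t+j)\;g_J(s,K-r)-E(s,K),\tag{13}
$$

where

$$E(s,K)=\sum_{l=1}^r\ \prod_{j=1}^{l-1}(b-t+j)\prod_{j=l}^{r-1}(t-j)\sum_{e\notin J}(a_e-s)g_{J+e}(s,K-l).$$

Next, $g_J(s,K-r)$ and $h_J(s+1,K)$ impose the same conditions outside $J$: there must be $t-r$ items, with at most $s$ in each class. Put $P(s)=\prod_{c\in J}(a_c-s)$. Since $(a_c-s)\binom{a_c}s=(s+1)\binom{a_c}{s+1}$, we have

$$
P(s)\,g_J(s,K-r)=(s+1)^rh_J(s+1,K).\tag{14}
$$

Define

$$\Phi(s)=P(s)\prod_{j=0}^{r-1}(K-rs-j),\qquad\Psi(s)=s^r\prod_{j=0}^{r-1}(b-K+rs-j).$$

Multiplying Equation 13 by $P(s)$ and using Equation 14 gives

$$\Phi(s)g_J(s,K)=\Psi(s+1)h_J(s+1,K)-P(s)E(s,K).$$

Sum over $s\ge0$, shift the index using $\Psi(0)=0$, and expand $h_J$ by Equation 10. The result is

$$
\sum_s\big(\Phi(s)-\Psi(s)\big)g_J(s,K)=\sum_{J'\supsetneq J}(-1)^{|J'\setminus J|}\sum_s\Psi(s)g_{J'}(s,K)-\sum_sP(s)E(s,K).\tag{15}
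$$

All polynomial factors here have total degree at most $2r$ in $(s,K)$. The right side therefore involves only sums of the second listed kind.

On the left, $\Phi$ and $\Psi$ both have leading term $r^rs^{2r}$. Their coefficients of $s^{2r-1}$ are, respectively,

$$r^r\Big(-\sum_{c\in J}a_c-K+\frac{r-1}2\Big)\quad\text{and}\quad r^r\Big(b-K-\frac{r-1}2\Big).$$

So $\Phi-\Psi$ has degree $2r-1$ in $s$, with leading coefficient $r^r(r-1-|a|)$. This number is nonzero and does not depend on $K$. Dividing Equation 15 by it proves the lemma. ∎

We can now define the vector. Let $V(a,K)$ list the numbers

$$
\sum_ss^dg_J(s,K-j),\qquad J\ne\emptyset,\quad0\le d\le2|J|-2,\quad0\le j\le\binom{|J|}2,\tag{16}
$$

with $s^0=1$. Its length $D$ is $O(C^32^C)$. Write $a-1_c$ for the class counts after one item of class $c$ is deleted.

**Lemma 3.** *If $a_c\ge1$, there is a $D\times D$ matrix $M(K)$ of polynomials of degree at most $2C$ such that*

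$$V(a-1_c,K)=M(K)\,V(a,K)\quad\text{for every integer }K.$$

*Its coefficients can be computed from $a$ and $c$ in $2^{O(C)}$ operations.*

*Proof.* Since $\binom{a_c-1}{k}=(1-k/a_c)\binom{a_c}k$, the deletion replaces $g_J$ by $g_J-g_{J,c}/a_c$. Make this replacement in the entry $(J,d,j)$ of Equation 16, and apply Lemma 1 at $K-j$.

A resulting term with $J'\supsetneq J$ has degree in $s$ at most

$$(2r-2)+1+(|J'|-r)\le2|J'|-2,$$

and its shift is $j\le\binom{|J'|}2$. So it is a polynomial multiple of an entry of $V(a,K)$.

The same holds for the terms with $J'=J$, except for a constant multiple of $\sum_ss^{2r-1}g_J(s,K-j)$. Rewrite this sum by Lemma 2 at $K-j$. The new sums with $J'=J$ are entries of $V(a,K)$. Those with $J'\supsetneq J$ have degree at most $2r\le2|J'|-2$ and shift

$$j+l\le\binom r2+r=\binom{r+1}2\le\binom{|J'|}2,$$

so they are entries too. All coefficients have degree at most $2C$ in $K$.

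Finally, tabulating Equations 11 and 15 takes $2^{O(C)}$ operations on bivariate polynomials of degree $O(C)$. ∎

Let $V_{x,i}(K)$ be the vector of the pool $\{x_1,\dots,x_i\}$, and let $M_{x,i}(K)$ be the matrix that deletes $x_i$ from it. For $K\ge1$ we have $F_{x,i}(K)=\sum_J\sigma(c(x),J)\sum_sh_J(s,K)$. By Equation 10, this equals $\ell_xV_{x,i}(K)$ for a row vector $\ell_x$ that depends only on $\sigma$ and $c(x)$. Thus

$$
F_{x,i}(K)=\ell_x\,M_{x,i+1}(K)\cdots M_{x,n}(K)\,V_{x,n}(K).\tag{17}
$$

#### 2.4.1 Complexity Analysis

**Theorem 4.** *For $C$ classes, unstratified splits and any score table $\sigma$, the following numbers of operations suffice:*

- *(a) $O(Np\log p)+2^{O(C)}N^2$ for one value $A(K,\alpha)$;*
- *(b) $O(N^2\log N)+2^{O(C)}N^2$ for one $K$ and all $\alpha$;*
- *(c) $2^{O(C)}N^2\log^2N$ for one $\alpha$ and all $K$;*
- *(d) $2^{O(C)}N^{2.69}$ for all $K$ and all $\alpha$.*

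*Proof.* The starting vector $V_{x,n}(K)$ depends on $x$ only through its class, so there are at most $C$ starting pools. For each of them, tabulate $g_J(s,K)$ for $0\le s,K\le n$ in order of increasing $K$. The value is $0$ if $t<0$, is $\prod_{c\in J}\binom{a_c}s$ if $t=0$, and follows from Equation 12 if $t>0$. All starting vectors, for all $K$, therefore cost $2^{O(C)}N^2$. Once the lists are ordered, all matrices $M_{x,i}$ cost the same.

*(a), (b).* For fixed $K$, apply the matrices one at a time for $i=n,\dots,1$. This gives every $F_{x,i}(K)$ in $2^{O(C)}N^2$ operations. Sorting and Equation 1 then give (b).

For (a), the case $K=\alpha$ needs only the starting vectors. Otherwise, Equation 2 uses only the sets $\{x_1,\dots,x_i\}$ with $K\le i\le K+p-1$. Partition each list at these two extreme ranks by linear-time selection (Blum et al., 1973), and sort only the part between them. This costs $O(N+p\log p)$ per list.

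*(c).* The value at $K=\alpha$ is $u_n(\alpha)$, so let $K<\alpha$. Put $\rho_j(K)=1-(\alpha-K-1)/(n-j)$ for $1\le j<n$, and $\rho_n=0$. For $0\le i<n$,

$$\binom{n-1-i}{\alpha-K-1}=\binom{n-1}{\alpha-K-1}\rho_1(K)\cdots\rho_i(K).$$

Let $G_x(K)$ be the upper right block of the product

$$\prod_{j=1}^n\begin{pmatrix}\rho_j&\ell_xM_{x,j}\\0&M_{x,j}\end{pmatrix},$$

taken from left to right. Multiplying out gives

$$G_x=\sum_{i=0}^{n-1}\rho_1\cdots\rho_i\,\ell_xM_{x,i+1}\cdots M_{x,n}.$$

By Equations 2 and 17,

$$A(K,\alpha)=\binom{n-1}{\alpha-K-1}\sum_xG_x(K)V_{x,n}(K).$$

The entries of $G_x$ are polynomials of degree $O(CN)$. Form the product along a balanced binary tree, and evaluate it at all $K$ by fast multipoint evaluation. Both steps cost $2^{O(C)}N\log^2N$ for each $x$.

*(d).* By Equation 1, it suffices to find all $u_i(K)$. We use baby steps and giant steps, as Brent and Kung (1978) do for power series. Let $B=\lceil\sqrt N\rceil$, and visit the $O(B)$ positions $z=n,n-B,n-2B,\dots$ in turn.

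Suppose that $V_{x,z}(K)$ is known for all $x$ and $1\le K\le n$. For each $x$, form the polynomial matrices $M_{x,i+1}\cdots M_{x,z}$ for $\max(0,z-B)\le i\le z$, one factor at a time. This costs $2^{O(C)}B^2$ for each $x$. Evaluating the longest product at all $K$ gives the vectors for the next position. For these values of $i$,

$$
u_i(K)=\sum_x\big(\ell_xM_{x,i+1}\cdots M_{x,z}\big)(K)\;V_{x,z}(K).\tag{18}
$$

Divide the range of $K$ into at most $B$ groups of at most $B$ values. On each group, interpolate each entry of $V_{x,z}$ by a polynomial of degree less than $B$.

Now form two polynomial matrices. The first has a row for each $i$, containing the concatenated row vectors in Equation 18. The second has a column for each group, containing the concatenated interpolants. Their sizes are $O(B)\times ND$ and $ND\times O(B)$. Entry $(i,\text{group})$ of their product takes the value $u_i(K)$ at every $K$ in that group.

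The product has degree $O(CB)$, so evaluation and interpolation reduce it to $O(CB)$ products of scalar matrices. Each of these splits into $O(DB)$ square products of order $B$, and a square product costs $O(B^{2.376})$ (Coppersmith & Winograd, 1990). Over all $O(B)$ positions, the total is

$$2^{O(C)}B^{5.376}=2^{O(C)}N^{2.688}.$$

All other work, including every evaluation and interpolation, costs $2^{O(C)}N^2\log^2N$ per position and is of lower order. ∎

## 3. Optimality Analysis

This section shows that the cost of ordering the neighbors cannot be avoided, even when only one number is wanted.

An *algebraic computation tree* may use real constants, the operations $+,-,\times,\div$, and sign tests. For fixed labels and parameters, the algorithms of Section 2 unroll into such trees. We use the following theorem of Ben-Or (1983). There are absolute constants $c_1,c_2>0$ such that a tree deciding membership in a subset of $\mathbb R^\nu$ with $\kappa$ connected components has depth at least $c_1\log\kappa-c_2\nu$.

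Take two classes and score by accuracy. A tied vote goes to the positive class with some fixed probability $\theta\in[0,1]$. Fix $K<\alpha$, put $m=\lfloor K/2\rfloor$, and let $A_x$ be the contribution of test item $x$ to $A=A(K,\alpha)$.

**Lemma 4.** *Move an item $z$ one place forward in the list of $x$, past an item $z'$. Then $A_x$ cannot decrease if $c(z)=c(x)$, and cannot increase otherwise. It changes strictly if $c(z)\ne c(z')$, at least $m$ items of each class precede the pair, and at least $\alpha-K-1$ items follow it.*

*Proof.* The voter set changes only for training sets that contain both items and exactly $K-1$ earlier ones. In these, $z$ replaces $z'$, which proves the first claim.

For strictness, take $\alpha-K-1$ training items after the pair. If $K$ is odd, take $m$ earlier items of each class, so that the exchange reverses the prediction. If $K$ is even, the earlier positive and negative counts $(m,m-1)$ and $(m-1,m)$ give changes of size $1-\theta$ and $\theta$. At least one of these is nonzero. ∎

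**Theorem 5.** *Let $1\le K<\alpha$ and $p=N-\alpha\ge8$. There is a two-class labeling for which every algebraic computation tree that computes the total accuracy $A(K,\alpha)$ from the pairwise distances has depth $\Omega(N^2+Np\log p)$. The constant is absolute, and the bound holds even if the distances are promised to be Euclidean in dimension $N-1$.*

*Proof.* **The inputs.** Let $w=2\lfloor p/8\rfloor$, so that $p/8\le w\le p/4$ and $w+4\le p$. Set aside a set $Y$ of $w$ items, half in each class. From the other items, choose a set $Q$, and a set $H_q$ for each $q\in Q$, as follows.

- If $2m+2\le N/2$, choose a set $H$ with $m+1$ items of each class. Let $Q$ consist of all remaining items, and put $H_q=H$.
- Otherwise, let $Q$ have $m+2$ items of each class, and put $H_q=Q\setminus\{q\}$. There is room for this because $2m+4+w\le K+p<N$.

Any unspecified labels are arbitrary. In both cases $|Q|\ge N/4$, each $H_q$ has at least $m+1$ items of each class, and $|H_q|\le K+3$.

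All distances will lie in an interval $(1,1+\epsilon)$. For small $\epsilon$ they are Euclidean, because the Gram matrix of the edges at a vertex of a regular simplex is positive definite and stays so under small perturbations.

Choose disjoint open intervals $I_q$, for $q\in Q$, in the middle third of this range. The distances $d(q,y)$ with $y\in Y$ vary freely in $I_q$. Fix the distances $d(q,h)$ with $h\in H_q$ at distinct values in the lowest third. Fix all remaining distances at distinct values in the highest third. The inputs now form an open box $\mathcal B$ of dimension $\nu=w|Q|$.

The list of $q\in Q$ consists of $H_q$, then $Y$, and then at least

$$N-1-(K+3)-w\ge\alpha-K$$

further items. Because the intervals $I_q$ are disjoint, the lists of items outside $Q$ are constant on $\mathcal B$. Only the order of $Y$ in the list of each $q$ can vary.

**The quadratic term.** Take an input in $\mathcal B$ with distinct distances, and let $q\in Q$ and $z\notin Y\cup\{q\}$. If $z\in H_q$, raise $d(q,z)$ above all other distances. Otherwise, lower it below all of them. In both cases keep it inside $(1,1+\epsilon)$.

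Only the lists of $q$ and $z$ change. By Lemma 4, every exchange involved moves $A$ weakly in the same direction. At some point $z$ passes an oppositely labeled item of $Y$ in the list of $q$. At least $m$ items of each class precede that pair, and at least $\alpha-K-1$ items follow it, so this exchange is strict.

Hence $A$ changes, and the computation on the original input must read $d(q,z)$. There are at least $|Q|(N-w-1)/2$ such distances. The depth is therefore $\Omega(N^2)$.

**The logarithmic term.** For each $q$, choose an order of $Y$ in which the labels alternate. Each collection of choices defines an open convex cell $\Gamma\subset\mathcal B$. There are at least $((w/2)!)^{2|Q|}$ such cells, and they are disjoint. Crossing the relative interior of a facet of $\Gamma$ inside $\mathcal B$ exchanges two adjacent, oppositely labeled items in exactly one list. By Lemma 4, this changes $A$.

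Along a path of the tree, every computed quantity is a rational function of the $\nu$ variable distances. Let $X$ be the set of inputs in $\mathcal B$ for which each tested function is either nonzero at that input or identically zero. This set has the following properties.

- It is open, since inputs near a point of $X$ follow the same path.
- It is dense in $\mathcal B$, since its complement lies in the zero sets of finitely many nonzero rational functions.
- The output is continuous on $X$ and takes finitely many values. So $A$ is constant on each connected component of $X$.

By density, each cell $\Gamma$ meets a component of $X$. That component must lie inside $\Gamma$. Otherwise it would contain a boundary point of $\Gamma$. Being open, it would then contain points just on either side of the relative interior of a facet, where the values of $A$ differ. Thus $X$ has at least $((w/2)!)^{2|Q|}$ components.

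If the tree has depth $L$, then membership in $X$ can be decided in depth $O(L+\nu)$. One checks the box, runs the tree, and notes which tested values vanish. Ben-Or's theorem gives

$$L+\nu=\Omega\big(|Q|\log((w/2)!)\big).$$

We already know that $L=\Omega(N^2)$, and $\nu\le N^2$. Since $|Q|\ge N/4$ and $w=\Theta(p)$, it follows that $L=\Omega(N^2+Np\log p)$. ∎

The same instances apply when $C>2$, with the additional classes left empty. Together with Theorem 4(a), this settles the complexity of one accuracy value in this model. For fixed $C\ge2$, $K<\alpha$ and $p\ge8$, it is

$$\Theta(N^2+Np\log p).$$

Taking $p$ proportional to $N$ shows that Theorem 1 is also optimal. The lower bound does not apply to data given by coordinates in a low-dimensional space.

## 4. Comparison of Results

Table 1 compares the operation counts. The earlier formulas were designed for one parameter setting. Their entries show the worst-case cost of repeating them, with each hypergeometric distribution function charged only one unit.

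*Table 1. Operation counts for exact complete cross-validation.*

| Task | Mullin & Sukthankar | Celisse & Mary-Huard | This paper |
|---|---|---|---|
| Two classes, all $K$, one $\alpha$ | $O(N^4)$ | $O(N^3)$ | $O(N^2\log N)$ |
| Two classes, all $K$ and $\alpha$ | $O(N^5)$ | $O(N^4)$ | $O(N^2\log N)$ |
| Two classes, one stratification, all $K$ | $O(N^4)$ | – | $O(N^2\log N)$ |
| Rank-scoring, all $R$ and $\alpha$ | $O(N^5)$ | – | $O(N^2\log N)$ |
| Fixed $C\ge3$, any one $K$ and $\alpha$ | only $K=1$ | – | $O(N^2+Np\log p)$ |
| Fixed $C\ge3$, all $K$, one $\alpha$ | – | – | $O(N^2\log^2N)$ |
| Fixed $C\ge3$, all $K$ and $\alpha$ | – | – | $O(N^{2.69})$ |

For a single two-class value, Celisse and Mary-Huard already report a cost of $O(Np)$ for evaluating their formula. The contribution of Theorem 4(a) is therefore the case of three or more classes, together with the matching lower bound.

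The quantities computed are exactly the CCV estimates, so their known bias and variance properties are unchanged. No timing experiments are reported here. The formulas contain alternating sums and are intended for exact or modular arithmetic. We make no claim about their floating-point stability.

## 5. Conclusion

For unweighted two-class nearest neighbor voting, complete cross-validation over every $K$ and every training size takes $O(N^2\log N)$ arithmetic operations. In the algebraic computation tree model, a single value with $K<\alpha$ already requires this much when a constant fraction of the data is held out. For any fixed number of classes, a polynomial recurrence makes the cost of one value independent of $K$ and yields all $K$ in $O(N^2\log^2N)$ operations. Several questions remain open:

- Can the entire table be computed in nearly quadratic time for three or more classes?
- Can the factor $2^{O(C)}$ be made polynomial without bringing back a dependence on $K$?
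- Does a similar recurrence exist for stratified splits with more than two classes?
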